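\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\rm ref}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Funnel Control for Langevin Dynamics without Restrictions on the Design Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Langevin dynamics steered by a harmonic bias. The output is the expectation of a reaction coordinate with bounded, uniformly surjective Jacobian. For nonnegative $C^2$ potentials, under an integrability and a growth condition, we prove that a model-free funnel controller keeps the tracking error in the funnel for all times. This holds for every stiffness and gain, all bounded Lipschitz references and funnel boundaries, and every initial law of finite energy with initial error in the funnel. It removes the parameter restrictions, the Lipschitz condition and the Lyapunov condition from a theorem of Berger and N\"uske on the mean value. The input is bounded if the reference and the funnel boundary have finite variation and, for the mean value, under a dissipativity and a moment condition. For linear outputs and Lipschitz forces it grows at most like $\sqrt t$, and no controller does better on this class. Within the same class we characterize exponential decay of the closed-loop energy to a bounded level.
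\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper is concerned with funnel control of stochastic differential equations (SDEs) of Langevin type. A funnel controller keeps the tracking error within a prescribed time-varying bound and needs no model of the plant. It goes back to~\cite{IRS02}; see~\cite{BIR21,BIR25} for the current theory.

Langevin dynamics is a standard tool for sampling Boltzmann distributions, and energy barriers make it slow. A common remedy is to drag the system along a reaction coordinate with a harmonic bias~\cite{LRS10}. Since the potential is poorly known, model-free feedback is a natural way to position this bias. After the Ornstein--Uhlenbeck process had been treated in~\cite{B21}, Berger and N\"uske~\cite[Thm.~4.1]{BN22} proved that a saturated funnel controller steers the mean value for nonquadratic potentials. They assume a globally Lipschitz force, a Lyapunov inequality and a growth bound. They also impose three conditions that couple the resulting constants to the stiffness, the gain, the funnel, the reference and the initial energy. They name weaker conditions and other outputs as open problems. We know of no later result on either.

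We address both problems. Theorem~\ref{thm:main} shows that, for the mean value and a nonnegative $C^2$ potential, the growth bound alone suffices for an unsaturated funnel controller to achieve tracking on the whole time axis. The design parameters are arbitrary, the funnel may shrink to zero, and nonlinear reaction coordinates satisfying (H1)--(H3) below are allowed. The input is locally bounded, and we give conditions for a uniform bound. Some condition is needed: Proposition~\ref{prop:screw} exhibits a system with linear output for which every successful input is unbounded. The saturated controller of~\cite{BN22} improves as well. For a nonnegative potential with $L$-Lipschitz gradient, any stiffness above $L/3$ and any sufficiently large gain will do (Corollary~\ref{cor:tanh}).

The closest work outside funnel control prescribes moments exactly. For a one-dimensional Fokker--Planck equation with prescribed mean, well-posedness and uniform bounds are proved in~\cite{HNV14,ENS17} for potentials of quadratic growth. The free energy balance in~\cite{ENS17} is the model for our Lemma~\ref{lem:open}(iv). Constraints on the law of a diffusion are also studied in~\cite{BCCH20,A26,MGD26}, where they are enforced by a reflection term or by a multiplier computed from the model. Funnel control of passive systems is developed in~\cite{GHPR25,HR26}, and adding a logarithmic barrier to an energy is a familiar device~\cite{TGT09}. Our proof uses the free energy as a storage function. We derive its dissipation inequality from Girsanov's theorem, so that no bound on the Hessian of the potential is needed.

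Section~\ref{sec:problem} states the problem and Section~\ref{sec:solutions} contains the open-loop estimates. The main results are proved in Section~\ref{sec:main}. Section~\ref{sec:examples} treats the double-well potential and the example with unbounded input, and Section~\ref{sec:conclusion} concludes.

\paragraph{Nomenclature} We write $|\cdot|$ for the Euclidean and the spectral norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|\eta\|_2=(\E|\eta|^2)^{1/2}$ for a random vector $\eta$. Further, $\mu(f)=\int f\,\dd\mu$, and $H(\mu|\nu)=\mu(\log\frac{\dd\mu}{\dd\nu})$ is the relative entropy. The positive constants $c,C$ may change from line to line. Numbers cited from~\cite{BN22} refer to its arXiv version.

\section{Problem statement}\label{sec:problem}

\subsection{System class}

Let $V:\R^d\to\R$ be a potential, $\xi:\R^d\to\R^m$ a reaction coordinate with Jacobian $J$, and $A\in\R^{m\times m}$ symmetric positive definite. The bias $\frac12(\xi(x)-u)^\top A(\xi(x)-u)$ with deterministic input $u$ leads to
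\begin{equation}\label{eq:sde}
\dd X_t=\big(-\nabla W(X_t)+J(X_t)^\top v(t)\big)\dd t+\sqrt2\,\dd B_t,\qquad y(t)=\E[\xi(X_t)],
\end{equation}
where $B$ is a standard Brownian motion and
\[
W:=V+\tfrac12\xi^\top A\xi,\qquad v:=Au .
\]
The following is assumed throughout.
\begin{enumerate}
\item[(H1)] $V\in C^2$, $V\ge0$ and $\int e^{-W/2}\dd x<\infty$.
\item[(H2)] $\xi\in C^2$ and $\gamma I\le JJ^\top\le\Gamma I$ on $\R^d$ for some $0<\gamma\le\Gamma$.
\item[(H3)] $|\nabla V|+|\Delta\xi|\le C(1+W)$.
\end{enumerate}
It follows that $|\xi|^2\le CW$ and $|\nabla W|\le C(1+W)$. An initial condition $X_0=Z$ is \emph{admissible} if it is independent of $B$ and $\E W(Z)<\infty$.

The setting of~\cite{BN22} is $\xi=\mathrm{id}$ together with
\begin{enumerate}
\item[(A1)] $V\in C^2$, $V\ge0$, and $\nabla V$ is globally Lipschitz,
\item[(A2)] $\Delta W-|\nabla W|^2\le-c_1W+c_2$,
\item[(A3)] $|\nabla V|\le c_3W+c_4$,
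\end{enumerate}
for some $c_1,\dots,c_4>0$. For $\xi=\mathrm{id}$, (H1)--(H3) reduce to $V\in C^2$, $V\ge0$ and (A3). They follow from (A1) alone, and in that case admissibility means $\E|Z|^2<\infty$.

Two further conditions are used only for bounds on the input and the energy. The first concerns $\xi=\mathrm{id}$.
\begin{enumerate}
\item[(D)] For each $R>0$ there are $c,C>0$ with $x^\top\nabla W(x)\ge R|\nabla W(x)|+c|x|^2-C$ on $\R^d$.
\end{enumerate}
With (D) we use a \emph{moment condition} on $Z$: for some $q\ge2$ and $k\ge0$, the weight $\varpi(x)=\langle x\rangle^qe^{k\langle x\rangle}$ satisfies $|\nabla V|\le C\varpi$ and $\E\varpi(Z)<\infty$. By (H3), $\nabla V$ grows at most exponentially, so every bounded or Gaussian $Z$ qualifies. Under (A1) every admissible $Z$ does.

The second condition concerns the \emph{linear Lipschitz case}, in which $\xi(x)=Jx$ with constant $J$ and $\nabla V$ is globally Lipschitz. Put $J^+=J^\top(JJ^\top)^{-1}$ and $Q\eta=\eta-J^+J\,\E\eta$. Then $Q$ is the orthogonal projection of $L^2(\Omega;\R^d)$ onto $\{\eta:J\,\E\eta=0\}$.
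\begin{enumerate}
\item[(M)] There are $c,C>0$ such that $\|Q\nabla W(Y)\|_2^2\ge c\,\E W(Y)-C$ for all random vectors $Y$ with $\E W(Y)<\infty$ and $\E[JY]=0$.
\end{enumerate}
For $\xi=\mathrm{id}$ the left-hand side is the variance of the force. We will see that (M) plays the role of a minimum phase condition.

\begin{example}\label{ex:D}
Let $\xi=\mathrm{id}$. Condition (D) holds in each of the following cases.
\begin{enumerate}[(a)]
\item $V=V_0+V_1$ with $V_0,V_1\in C^1$, $V_0$ convex, $\nabla V_1(x)=o(|x|)$, and $A$ arbitrary. Indeed, $(x-z)^\top\nabla V_0(x)\ge(x-z)^\top\nabla V_0(z)\ge-C\langle x\rangle$ for $|z|\le R$, and we may minimize over $z$.
\item $d=1$ and (A1), (A2) hold. Then $|W'(x)|\ge c|x|$ for large $|x|$, and there $W'(x)$ has the sign of $x$ because $W\to\infty$.
\item (A1) holds with Lipschitz constant $L$, and $\lambda_{\min}(A)>L/3$. To see this, let $f(s)=V(sx)$, so that $|f''|\le L|x|^2$. Compare $f'$ with $f'(0)$ on $[0,\frac13]$ and with $f'(1)$ on $[\frac13,\frac43]$. This gives
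\[
0\le f(\tfrac43)\le f(0)+\tfrac13f'(0)+f'(1)+\big(\tfrac1{18}+\tfrac5{18}\big)L|x|^2 .
\]
Hence $x^\top\nabla V(x)\ge-\frac L3|x|^2-C\langle x\rangle$, while $|\nabla W|\le C\langle x\rangle$.
\end{enumerate}
Under (A1), (D) implies (M). Indeed, $\|Y\|_2\|Q\nabla W(Y)\|_2\ge\E[Y^\top\nabla W(Y)]\ge c\|Y\|_2^2-C$ if $\E Y=0$, and $W\le C\langle x\rangle^2$.
\end{example}

\subsection{Control objective}

Let $\yr\in W^{1,\infty}(\R_{\ge0};\R^m)$ and let $\psi$ belong to
\[
\Psi:=\{\psi\in W^{1,\infty}(\R_{\ge0};\R):\psi(t)>0\text{ for all }t\ge0\}.
\]
We seek a feedback that uses only $t$ and the error $e=y-\yr$, and that achieves $|e(t)|<\psi(t)$ for all $t\ge0$. We allow $\psi(t)\to0$ as $t\to\infty$, so asymptotic tracking at a prescribed rate is included. We abbreviate
\[
\ell(t):=|\dot y_{\rm ref}(t)|+|\dot\psi(t)| .
\]

\section{Solutions of the controlled Langevin equation}\label{sec:solutions}

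The drift in~\eqref{eq:sde} is locally Lipschitz in $x$, so solutions are pathwise unique up to explosion. For $\theta\in\R^m$ let $\pi_\theta$ be the probability measure proportional to $e^{-W+\theta^\top\xi}\dd x$, and let $\pi=\pi_0$. Since $|\theta^\top\xi|\le W/4+C$, these measures exist and give $|\nabla W|$ a finite mean.

We use the local maximum principle for parabolic equations~\cite[Chs.~VI, VII]{L96}. If $h\ge0$ solves $\partial_th=\Delta h+b^\top\nabla h$ on $\mathcal C=(t-\varrho^2,t]\times\{x':|x'-x|<\varrho\}$, and $\varrho|b|\le1$ on $\mathcal C$, then
\begin{equation}\label{eq:moser}
h(t,x)\le C_d\,\varrho^{-d-2}\iint_{\mathcal C}h .
\end{equation}

\begin{lemma}\label{lem:kernel}
For $v\equiv\theta$, the solution of~\eqref{eq:sde} does not explode from any initial point, and $\pi_\theta$ is invariant. For $\theta=0$ the semigroup satisfies
\begin{equation}\label{eq:kernel}
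P_tf(x)\le C\min\{t,1\}^{-d/2}e^{2W(x)}\pi(f),\qquad f\ge0,\ t>0 .
\end{equation}
\end{lemma}

\begin{proof}
The first statement is classical, and we recall the argument. Let $U=W-\theta^\top\xi$. Choose $U_n\in C^2$ equal to $U$ on $\{|x|\le n\}$, equal to $|x|^2+\mathrm{const}$ outside a compact set, and such that $\int_{|x|>n}e^{-U_n}\dd x\le1/n$. Since $\nabla U_n$ is Lipschitz, the Langevin equation for $U_n$ has a stationary solution $X^n$ with marginal $\nu_n\propto e^{-U_n}\dd x$. Moreover $\nu_n\to\pi_\theta$ in total variation.

Up to its exit time $\tau_n$ from $\{|x|<n\}$, the process $X^n$ solves~\eqref{eq:sde}, and
\[
\E\sup_{t\le\min\{T,\tau_n\}}|X^n_t-X^n_0|\le T\nu_n\big(|\nabla U|\mathbf 1_{\{|x|\le n\}}\big)+C\sqrt T .
\]
The right-hand side is bounded in $n$, so $P(\tau_n\le T)\to0$. Hence the solution of~\eqref{eq:sde} with initial law $\pi_\theta$ is global and stationary.

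For bounded continuous $f$, the semigroup $P_tf$ of the process killed at explosion is a classical solution of $\partial_th=\Delta h-\nabla U^\top\nabla h$ for $t>0$~\cite[Ch.~2]{LB07}. Thus $P_t1$ is continuous. It equals $1$ almost everywhere, hence everywhere.

Now let $\theta=0$ and $t\le1$. As $\log(1+W)$ is Lipschitz, there is $K\ge1$, independent of $x$, such that $|\nabla W|\le K(1+W(x))$ on the unit ball around $x$. Put $\varrho=\sqrt t/(2K(1+W(x)))$. On the ball of radius $\varrho$ we have $\varrho|\nabla W|\le1$ and $W\le W(x)+1$. For bounded continuous $f\ge0$, \eqref{eq:moser} and $\pi(P_sf)=\pi(f)$ give
\[
P_tf(x)\le C\varrho^{-d}e^{W(x)}\pi(f)\le Ct^{-d/2}e^{2W(x)}\pi(f).
\]
This is an inequality between measures, so it extends to Borel $f\ge0$. For $t>1$ use $P_t=P_1P_{t-1}$.
\end{proof}

Let $\mu_t$ be the law of $X_t$. We define the free energy $F(t):=H(\mu_t|\pi)\ge0$ and
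\[
g(t):=\E[(J\nabla W-\Delta\xi)(X_t)],\qquad G(t):=\E[(JJ^\top)(X_t)].
\]
Note that $\gamma I\le G\le\Gamma I$. We also put $\Lambda(t):=1+\max\{0,\log(1/t)\}$.

\begin{lemma}\label{lem:open}
Let $Z$ be admissible and let $v$ be measurable with $|v|\le M$ on $[0,T]$. Then~\eqref{eq:sde} has a unique strong solution on $[0,T]$. The following holds for $0<s\le t\le T$, where $C_0$ depends only on the system, and $C$ may also depend on $Z$, $M$ and $T$.
\begin{enumerate}[(i)]
\item $F(t)\le C\Lambda(t)$ and $\E W(X_t)+|g(t)|\le C_0(1+F(t))$.
\item $y$ is absolutely continuous on $[0,T]$, and $\dot y=-g+Gv$.
\item If $\tilde y$ is the output for another input with $|\tilde v|\le M$, then
\[
|y(t)-\tilde y(t)|^2\le C\Lambda(t)\int_0^t|v-\tilde v|^2\dd\tau .
\]
\item $\displaystyle F(t)-F(s)\le\int_s^t\big(v^\top\dot y-\Gamma^{-1}|\dot y|^2\big)\dd\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
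Let $X^0$ be the solution for $v=0$, and let $D$ solve
\[
\dd D_t=2^{-1/2}D_t\,v(t)^\top J(X^0_t)\,\dd B_t,\qquad D_0=1 .
\]
Since $J^\top v$ is bounded, $D$ is a martingale with $\E[D_t^2\,|\,Z]\le C$. By Girsanov's theorem, $X^0$ is a weak solution of~\eqref{eq:sde} under $D_T\,\dd P$. With pathwise uniqueness this gives a unique strong solution.

(i) For $f\ge0$, the Cauchy--Schwarz inequality gives $\E[f(X_t)\,|\,Z=x]\le C(P_tf^2(x))^{1/2}$. By~\eqref{eq:kernel}, the conditional law of $X_t$ therefore has a $\pi$-density $p$ with
\[
\pi(p^2)\le C\min\{t,1\}^{-d/2}e^{2W(x)} .
\]
Jensen's inequality yields $\pi(p\log p)\le\log\pi(p^2)\le C\Lambda(t)+2W(x)$. Averaging over $Z$ and using the convexity of $H(\cdot|\pi)$, we obtain the bound on $F$. The entropy inequality $\mu_t(W/2)\le F(t)+\log\pi(e^{W/2})$, together with (H1)--(H3), gives the second bound.

(ii) Apply It\^o's formula to $\xi(X_t)$. The martingale part has a bounded integrand. The drift is integrable by (i), because $\Lambda$ is integrable at $0$.

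(iii) Let $\tilde D$ be the density for $\tilde v$. It\^o's isometry gives
\[
\|D_t-\tilde D_t\|_2^2\le C\int_0^t\big(\|D_\tau-\tilde D_\tau\|_2^2+|v-\tilde v|^2\big)\dd\tau ,
\]
so $\|D_t-\tilde D_t\|_2^2\le C\int_0^t|v-\tilde v|^2\dd\tau$ by Gr\"onwall's lemma. Now use $y(t)-\tilde y(t)=\E[\xi(X^0_t)(D_t-\tilde D_t)]$ and $\|\xi(X_t^0)\|_2^2\le C\Lambda(t)$.

(iv) Fix $\theta\in\R^m$. We compare the law of $X$ on $[s,t]$ with the law of the stationary solution for the input $\theta$. By the chain rule and Girsanov's theorem, their relative entropy is
\[
H(\mu_s|\pi_\theta)+\tfrac14\int_s^t\E|J(X_\tau)^\top(v(\tau)-\theta)|^2\dd\tau .
\]
This dominates the relative entropy $H(\mu_t|\pi_\theta)$ of the marginals at time $t$. Since $H(\mu_\tau|\pi_\theta)=F(\tau)-\theta^\top y(\tau)+\mathrm{const}$, we obtain
\[
F(t)-F(s)\le\int_s^t\Big(\theta^\top\dot y+\frac\Gamma4|v-\theta|^2\Big)\dd\tau .
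\]
Summing over subintervals extends this to step functions $\theta$. As $\dot y$ is bounded on $[s,t]$, it extends by density to all $\theta\in L^2([s,t];\R^m)$. The choice $\theta=v-2\dot y/\Gamma$ gives (iv).
\end{proof}

The next two lemmas bound the internal dynamics in terms of the output alone. In both, $v$ is bounded and measurable on $[0,T]$, $Z$ is admissible, and $|y|\le R$ on $[0,T]$. The constants depend neither on $v$ nor on $T$.

\begin{lemma}\label{lem:lip}
In the linear Lipschitz case,
\[
|g(t)|^2\le C\,\E W(X_t)\qquad\text{and}\qquad\E W(X_t)\le C\big(1+t+\E W(Z)\big).
\]
If (M) holds, then $\E W(X_t)\le Ce^{-ct}\E W(Z)+C$. The constants depend only on the system and on $R$.
\end{lemma}

\begin{proof}
Let $L_W$ be the Lipschitz constant of $\nabla W$. Since $W\ge0$, we have $|\nabla W|^2\le2L_WW$. This gives the bound on $g=J\,\E\nabla W(X_t)$ and shows that $\sqrt W$ is Lipschitz.

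Put $Y_t=X_t-J^+y(t)$. Then $\E[JY_t]=0$, $W(X_t)\le2W(Y_t)+C$ and $W(Y_t)\le2W(X_t)+C$. By Lemma~\ref{lem:open}(ii) the input cancels from the equation for $Y$:
\begin{equation}\label{eq:Y}
\dd Y_t=-Q\nabla W(X_t)\,\dd t+\sqrt2\,\dd B_t .
\end{equation}
We apply It\^o's formula to $W(Y_t)$. All terms are integrable by Lemma~\ref{lem:open}(i). Since $Q$ is an orthogonal projection and $|\nabla W(X_t)-\nabla W(Y_t)|\le L_W|J^+|R$, we get
\begin{align*}
\ddt\E W(Y_t)&=-\E\big[(Q\nabla W(Y_t))^\top Q\nabla W(X_t)\big]+\E\Delta W(Y_t)\\
&\le-\tfrac12\|Q\nabla W(Y_t)\|_2^2+C .
\end{align*}
Both energy bounds follow.
\end{proof}

\begin{lemma}\label{lem:diss}
Let $\xi=\mathrm{id}$, and assume (D) and the moment condition. Then $|g|\le C$ on $[0,T]$, where $C$ depends only on the system, $R$ and $Z$.
\end{lemma}

\begin{proof}
The process $Y=X-y$ solves $\dd Y_t=(g(t)-\nabla W(X_t))\dd t+\sqrt2\,\dd B_t$. By (D) with $R+1$ in place of $R$,
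\[
Y_t^\top\nabla W(X_t)\ge|\nabla W(X_t)|+c|X_t|^2-C .
\]
In particular, the left-hand side is bounded below. The other terms in It\^o's formula for $|Y_t|^2$ are integrable by Lemma~\ref{lem:open}(i). As $\E Y_t=0$, we obtain
\[
\ddt\|Y_t\|_2^2\le-2|g(t)|-2c\|Y_t\|_2^2+C .
\]
Thus $\|Y_t\|_2$ is bounded, and so are the integrals of $|g|$ over intervals of length at most one.

To obtain a pointwise bound, we filter the input. Let $\dot\zeta=-\zeta+v$ with $\zeta(0)=y(0)$. Then $\ddt(\zeta-y)=-(\zeta-y)-y+g$, so $|\zeta|\le C$ by the previous step. The process $\tilde Y=X-\zeta$ solves
\[
\dd\tilde Y_t=(\zeta(t)-\nabla W(X_t))\dd t+\sqrt2\,\dd B_t .
\]
By (D) with $\sup|\zeta|$ in place of $R$, we have $\tilde Y^\top(\zeta-\nabla W(X))\le C-c\langle\tilde Y\rangle^2$.

Write $\varpi=f(\langle\cdot\rangle)$. For $s\ge1$ we have $f''(s)\le(q+k)f'(s)$ and $sf'(s)\ge f(s)$. With $s=\langle\tilde Y_t\rangle$, the drift of $\varpi(\tilde Y_t)$ is therefore at most $f'(s)(C-cs)$. After a change of constants this is at most $C-cf(s)$. Localization and Fatou's lemma give $\E\varpi(\tilde Y_t)\le\E\varpi(\tilde Y_0)+C$. Finally, $\log\varpi$ is Lipschitz, so $|g(t)|\le C\,\E\varpi(X_t)\le C\,\E\varpi(\tilde Y_t)\le C$.
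\end{proof}

\section{Feasibility of funnel control}\label{sec:main}

We use the funnel feedback of~\cite{IRS02,BIR21}, applied to the force $v=Au$:
\begin{equation}\label{eq:con}
u(t)=-\alpha A^{-1}\frac{w(t)}{1-|w(t)|^2},\qquad w(t)=\frac{e(t)}{\psi(t)},\qquad\alpha>0 .
\end{equation}
It involves only $e$ and the design parameters $A,\alpha,\psi$. A \emph{solution of the closed loop} on $[0,\omega)$ is a continuous input $u$, together with the corresponding solution of~\eqref{eq:sde}, such that $|e|<\psi$ and~\eqref{eq:con} hold on $[0,\omega)$.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). Let $\yr\in W^{1,\infty}(\R_{\ge0};\R^m)$, $\psi\in\Psi$ and $\alpha>0$ be arbitrary, and let $Z$ be admissible with $|\E\xi(Z)-\yr(0)|<\psi(0)$. Then the closed loop~\eqref{eq:sde}, \eqref{eq:con} has a unique solution on $\R_{\ge0}$. In particular,
\[
|e(t)|<\psi(t)\qquad\text{for all }t\ge0 .
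\]
The input obeys the following bounds, with $C$ independent of $t$.
\begin{enumerate}[(i)]
\item $|u(t)|\le C\exp\big(C\int_0^t\ell(s)\,\dd s\big)$. Thus $u$ is bounded if $\yr$ and $\psi$ have finite variation.
\item In the linear Lipschitz case, $|u(t)|\le C\sqrt{1+t}$. If in addition (M) holds, then $u$ is bounded.
\item If $\xi=\mathrm{id}$, and (D) and the moment condition hold, then $u$ is bounded.
\end{enumerate}
Whenever $u$ is bounded, $\sup_{t\ge0}|e(t)|/\psi(t)<1$.
\end{theorem}

\begin{proof}
\emph{Step 1}: We construct a maximal solution. First let $N:[0,T]\times\R^m\to\R^m$ be continuous, bounded by $M$, and Lipschitz in its second argument uniformly in $t$. Let $y^v$ be the output for the input $v$. The map
\[
(\mathcal Tv)(t)=N\big(t,y^v(t)-\yr(t)\big)
\]
sends the set of continuous $v$ with $|v|\le M$ into itself. Equip this set with the norm $\sup_te^{-\nu t}|v(t)|$. By Lemma~\ref{lem:open}(iii), the squared Lipschitz constant of $\mathcal T$ is at most
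\[
C\sup_{0<t\le T}\Lambda(t)\min\{t,1/(2\nu)\},
\]
which tends to zero as $\nu\to\infty$. Hence the feedback $v=N(t,e)$ has a unique solution on $[0,T]$.

Apply this to~\eqref{eq:con}, with $w$ replaced by its projection onto the closed ball of radius $\varrho\in(|w(0)|,1)$. The truncated and the original loop have the same solutions until $|w|$ reaches $\varrho$. Letting $\varrho\to1$ and $T\to\infty$, we obtain a unique maximal solution on some interval $[0,\omega)$. If $\omega<\infty$, then $\sup|w|=1$, so $v$ is unbounded.

\emph{Step 2}: We bound $v$ in terms of $g$. Where $w\ne0$, put $\hat w=w/|w|$, so that $v=-|v|\hat w$. By Lemma~\ref{lem:open}(ii), almost everywhere on this set,
\begin{equation}\label{eq:w}
\psi\,\ddt|w|=\hat w^\top\big(-g+Gv-\dot y_{\rm ref}-\dot\psi w\big)\le-\hat w^\top g+\ell-\gamma|v| .
\end{equation}
Now $|v|$ is a strictly increasing function of $|w|$. It therefore decreases whenever $\gamma|v|>|g|+\ell$, and for $0<t_0\le t<\omega$ we get
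\begin{equation}\label{eq:vbound}
\gamma|v(t)|\le\max\Big\{\gamma|v(t_0)|,\ \sup_{[t_0,t]}|g|+\|\ell\|_\infty\Big\}.
\end{equation}

\emph{Step 3}: We bound $g$. Let $\beta(w)=-\frac\alpha2\log(1-|w|^2)$, so that $v=-\nabla\beta(w)$. By convexity, $0\le\beta(w)\le w^\top\nabla\beta(w)\le|v|$. Consequently,
\begin{align*}
\ddt\big(\psi\beta(w)\big)&=-v^\top\dot y+v^\top\dot y_{\rm ref}-\dot\psi\big(w^\top\nabla\beta(w)-\beta(w)\big)\\
&\le-v^\top\dot y+\ell|v| .
\end{align*}
Define $S:=F+\psi\beta(w)\ge F$. When we add Lemma~\ref{lem:open}(iv), the work $v^\top\dot y$ cancels. Moreover $\gamma|v|\le|Gv|\le|\dot y|+|g|$. For $0<t_0\le t<\omega$ it follows that
\begin{align*}
S(t)-S(t_0)&\le\int_{t_0}^t\Big(\frac\ell\gamma\big(|\dot y|+|g|\big)-\frac{|\dot y|^2}\Gamma\Big)\dd s\\
&\le\int_{t_0}^t\Big(\frac{\Gamma\ell^2}{4\gamma^2}+\frac\ell\gamma|g|\Big)\dd s\le C\int_{t_0}^t\ell\,(1+S)\,\dd s .
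\end{align*}
The last step uses $|g|\le C_0(1+F)$, so $C$ depends only on the system and on $\|\ell\|_\infty$.

The function $S$ is lower semicontinuous, hence measurable, and it is locally bounded on $(0,\omega)$ by Lemma~\ref{lem:open}(i). Gr\"onwall's lemma gives
\begin{equation}\label{eq:gbound}
|g(t)|\le C_0(1+S(t))\le C_0(1+S(t_0))\exp\Big(C\int_{t_0}^t\ell\,\dd s\Big).
\end{equation}

\emph{Step 4}: We conclude. Fix $t_0\in(0,\omega)$. The input is continuous on $[0,t_0]$, so~\eqref{eq:vbound} and~\eqref{eq:gbound} give (i) on $[0,\omega)$. By Step~1, $\omega=\infty$.

Next, $|y|\le R:=\|\yr\|_\infty+\|\psi\|_\infty$. Hence (ii) and (iii) follow from~\eqref{eq:vbound} and Lemmas~\ref{lem:lip} and~\ref{lem:diss}. The last claim follows from $|v|=\alpha|w|/(1-|w|^2)$.
\end{proof}

\begin{remark}\label{rem:compare}
We compare Theorem~\ref{thm:main} with~\cite[Thm.~4.1]{BN22}, where $\inf\psi>0$.

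(a) The conclusion there is $|e|<\psi-\eps$ for some $\eps>0$. We obtain it in every case by running~\eqref{eq:con} with the boundary $\psi-\eps$, where $0<\eps<\min\{\inf\psi,\psi(0)-|e(0)|\}$.

(b) Under the hypotheses of that theorem our input is bounded too. Let $\alpha_0$ be the gain used there and $M=|A|\alpha_0\|\psi\|_\infty$. Choose $\alpha$ so small that $|v(0)|<M$. As long as $|v|\le M$, (A2) and (A3) give $\E W(X_t)\le\kappa$, with $\kappa$ from~\cite[(13)]{BN22}; this is Step~2a of the proof there. Condition~\cite[(11)]{BN22} implies
\[
c_3\kappa+c_4+|A|\|\yr\|_\infty+\|\ell\|_\infty<M/2 .
\]
Since $g=\E\nabla V(X_t)+Ae+A\yr$ and $\hat w^\top Ae\ge0$, we get $-\hat w^\top g+\ell<M/2$. By~\eqref{eq:w}, $|v|\le\max\{|v(0)|,M/2\}$ for all times.

(c) Step~2c in~\cite{BN22} uses $e^\top Ae\ge|A||e|^2$, so that theorem should be read with $A$ a multiple of the identity. For a counterexample otherwise, take $V=0$, $Z=0$, $A=\mathrm{diag}(1,\delta)$ with $\delta=10^{-2}$, $\psi=1$, $\yr=(0,2\sin t)$ and $\alpha_0=20$. The hypotheses hold with $p=\frac12$ and $(c_1,\dots,c_4)=(2\delta,2,\delta/20,\frac12)$. But $|u|\le20$ forces $y_2(\pi/2)\le10\pi\delta<1$. Part (b) is valid for every $A$.
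\end{remark}

Lemmas~\ref{lem:lip} and~\ref{lem:diss} do not depend on the controller. They therefore also apply to the saturated feedback of~\cite{BN22},
\begin{equation}\label{eq:tanh}
u(t)=-\alpha\tanh\Big(\frac1{\psi(t)-|e(t)|}\Big)e(t).
\end{equation}

\begin{corollary}\label{cor:tanh}
Let $\xi=\mathrm{id}$, let $\yr,\psi,Z$ be as in Theorem~\ref{thm:main}, and let $\inf\psi>0$. Assume either (D) and the moment condition, or (A1) and (M). Then there is $\alpha^*$ such that, for every $\alpha>\alpha^*$, the loop~\eqref{eq:sde}, \eqref{eq:tanh} has a unique solution on $\R_{\ge0}$, and $|e|<\psi-\eps$ for some $\eps>0$. In particular, this holds under (A1) whenever $\lambda_{\min}(A)>L/3$.
\end{corollary}

\begin{proof}
Extend~\eqref{eq:tanh} by $u=-\alpha\psi e/|e|$ for $|e|\ge\psi$. The extended feedback is continuous, bounded and Lipschitz in $e$, so Step~1 above gives a unique global solution.

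As long as $|e|\le\psi$, Lemma~\ref{lem:lip} or~\ref{lem:diss} gives $|g|\le K$ with $K$ independent of $\alpha$. Put $\alpha^*=(K+\|\ell\|_\infty)/(\lambda_{\min}(A)\inf\psi)$. Where $0<\psi-|e|\le2\eps$, we have
\[
\ddt(|e|-\psi)\le K+\|\ell\|_\infty-\alpha\lambda_{\min}(A)\tanh\big(\tfrac1{2\eps}\big)(\inf\psi-2\eps).
\]
For $\alpha>\alpha^*$ and small $\eps$ this is negative. If also $2\eps<\psi(0)-|e(0)|$, then $|e|\le\psi-2\eps$ for all times. The last claim follows from Example~\ref{ex:D}(c).
\end{proof}

We now show that (M) is necessary, for any controller, if the energy is to decay exponentially to a bounded level.

\begin{theorem}\label{thm:iff}
In the linear Lipschitz case the following are equivalent.
\begin{enumerate}[(a)]
\item Condition (M) holds.
\item For all $\yr,\psi,\alpha$ there are $c,C>0$ such that, for every $Z$ as in Theorem~\ref{thm:main}, the loop~\eqref{eq:sde}, \eqref{eq:con} satisfies
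\[
\E W(X_t)\le Ce^{-ct}\E W(Z)+C\quad(t\ge0),\qquad\limsup_{t\to\infty}|u(t)|\le C .
\]
\item There are $R,T,C>0$ such that, for every admissible $Z$ with $\E[JZ]=0$, some bounded input achieves $|y|\le R$ on $[0,T]$ and $\E W(X_T)\le\frac12\E W(Z)+C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The energy bound is Lemma~\ref{lem:lip}. It shows that $|g|+\ell\le K$ for large $t$, with $K$ independent of $Z$. For these $t$, \eqref{eq:w} gives $\ddt|w|\le-1/\|\psi\|_\infty$ whenever $\gamma|v|\ge K+1$. Hence $\gamma|v|\le K+1$ eventually.

(b)$\Rightarrow$(c). Take $\yr=0$, $\psi=1$ and $T$ large.

(c)$\Rightarrow$(a). Let $Z$ be admissible with $\E[JZ]=0$, and apply the input from (c). In~\eqref{eq:Y} we have $Y_0=Z$, so
\[
\|Y_t-Z\|_2\le\int_0^t\Big(\|Q\nabla W(Z)\|_2+L_W\|Y_s-Z\|_2+L_W|J^+|R\Big)\dd s+\sqrt{2dt}.
\]
Gr\"onwall's lemma gives $\|X_T-Z\|_2\le C(1+\|Q\nabla W(Z)\|_2)$, with $C$ independent of $Z$. Since $\sqrt W$ is Lipschitz,
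\begin{align*}
\sqrt{\E W(Z)}&\le\sqrt{\E W(X_T)}+C\|X_T-Z\|_2\\
&\le\sqrt{\tfrac12\E W(Z)}+C\big(1+\|Q\nabla W(Z)\|_2\big).
\end{align*}
Rearranging and squaring yields (M), which depends only on the law of the random vector.
\end{proof}

\begin{remark}
The threshold $L/3$ is sharp for (M). Let $\xi=\mathrm{id}$ and $A=aI$ with $a<L/3$. Let $f\in C^1(\R)$ vanish outside $[0,\frac43]$ and satisfy $f''=1,-1,1$ on $(0,\frac13)$, $(\frac13,1)$, $(1,\frac43)$, respectively. Then $f\ge0$ and $f'(1)=-\frac13$.

A small shift and a mollification give $0\le\tilde f\in C_c^\infty((\delta,2))$ with $\delta>0$, $|\tilde f''|\le1$ and $L\tilde f'(s)=-as$ for some $s>0$. With $K=2/\delta$, the potential
\[
V(x)=L\sum_{n\ge0}K^{2n}\tilde f(|x|/K^n)
\]
satisfies (A1) with constant $L$, and $\nabla W$ vanishes on the spheres of radii $sK^n$. The uniform distributions on these spheres violate (M).
\end{remark}

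\section{Examples}\label{sec:examples}

\subsection{The double-well potential}

Let $\xi=\mathrm{id}$ and $V(x)=C_x(x_1^2-1)^2+C_yx_2^2$ with $C_x,C_y>0$. This potential satisfies (H1)--(H3), and it satisfies (D) by Example~\ref{ex:D}(a). For every $A$ and every admissible $Z$ with $\E|Z|^3<\infty$, Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:tanh} therefore apply.

The data considered in~\cite[Sec.~5]{BN22} are
\[
C_x=\tfrac32,\quad C_y=3,\quad\psi=1,\quad\yr(t)=(\cos4\pi t,\sin8\pi t)^\top,\quad A=aI .
\]
After modifying $V$ for $|x_1|>10$, the authors certify~\eqref{eq:tanh} for $a\in[606,676]$, with one value of $\alpha$ for each $a$. They also report a successful simulation with $a=5$. For the unmodified potential we obtain the following.

\begin{proposition}
For these data and deterministic $Z$ with $|Z-\yr(0)|<1$, the conclusion of Corollary~\ref{cor:tanh} holds for all $a\ge5$ and $\alpha\ge7$.
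\end{proposition}

\begin{proof}
Consider the extended feedback from the proof of Corollary~\ref{cor:tanh}. Its input is bounded, so all moments of $X_t$ are locally bounded by (D). Let $m_j$ be the central moments of $(X_t)_1$. Let $\eta$ be the difference of two independent copies of $(X_t)_1$, and put $n_j=\E\eta^j$. Then $n_2=2m_2$ and $n_4=2m_4+6m_2^2\ge2n_2^2$.

We have $\partial_1W=6x_1^3+(a-6)x_1$ and $(s-s')(s^3-s'^3)\ge\frac14(s-s')^4$. It\^o's formula therefore gives
\[
\dot n_2\le-3n_4+2n_2+4,\qquad\dot n_4\le-6n_6+4n_4+24n_2 .
\]
The first inequality yields $n_2\le1$. Then $n_6\ge n_4^2$, and the second yields $n_4\le2.4$. Thus $m_2\le\frac12$ and $|m_3|\le\sqrt{m_2m_4}\le0.775$.

Let $|e|\le1$. Since $|y_{{\rm ref},i}|\le1$, we have $-e_iy_i\le\frac14$. Also $y_1\ge-1$ if $e_1\ge0$, and $y_1\le1$ if $e_1\le0$. Hence $-e_1(y_1^3-y_1)\le2/\sqrt{27}<0.385$, and
\[
-e^\top\E\nabla V(X_t)=-6e_1\big(y_1^3-y_1+3y_1m_2+m_3\big)-6e_2y_2\le10.71 .
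\]
Moreover $|a\yr+\dot y_{\rm ref}|^2\le2a^2+80\pi^2$. For $|e|<1$ we conclude that
\[
\tfrac12\ddt|e|^2\le10.71+\sqrt{2a^2+80\pi^2}-a\Big(1+\alpha\tanh\frac1{1-|e|}\Big)|e|^2 .
\]
As $10.71+\sqrt{2a^2+80\pi^2}<8a$ for $a\ge5$, the right-hand side is negative for $|e|$ near~$1$.
\end{proof}

\subsection{A system that needs an unbounded input}

The rate in Theorem~\ref{thm:main}(ii) cannot be improved. In the following system a rotating output pumps an unobserved coordinate uphill, and this coordinate loads another output. The pump is a travelling potential, as in the theory of Brownian motors~\cite{R02}.

\begin{proposition}\label{prop:screw}
Let $d=4$, $\xi(x)=(x_1,x_2,x_3)^\top$ and $A=I$. There exist a smooth $V$ with Lipschitz gradient satisfying (H1)--(H3), a smooth periodic $\yr$, a deterministic $Z$ with $e(0)=0$, and $c,C>0$ with the following property. Every locally bounded input that achieves $|e|<1$ on $\R_{\ge0}$ satisfies
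\[
\int_t^{t+1}|u(s)|\,\dd s\ge c\sqrt t-C,\qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1}: We define the system. Write $x=(z,x_3,\sigma)$ with $z\in\R^2\cong\mathbb C$. Let $h(s)=1+\frac45\cos s$. The mean of $1/h$ over a period is $\frac53$. Hence there is a smooth $2\pi$-periodic $b\ge0$ with
\begin{equation}\label{eq:b}
hb'=h'+\tfrac35-h .
\end{equation}
Let $\chi\ge0$ be smooth, zero near $0$ and equal to one on $[1,\infty)$. Put
\begin{gather*}
U(z,\sigma)=\chi(|z|)\,b(\sigma-\arg z),\qquad\rho(\sigma)=(1+\sigma^2)^{1/4},\\
\Phi(x_3,\rho)=\rho^2\big(2+\arctan(x_3/\rho)\big),\qquad V=U+\eps\,\Phi(x_3,\rho(\sigma)).
\end{gather*}
Take $\yr(t)=(Re^{it},0)$ and $Z=(R,0,0,0)$. The parameters $R\ge2$ and $\eps\in(0,1]$ are fixed below. Until then, constants are independent of $R$, $\eps$ and the input.

The first and second derivatives of $U$ are bounded. The function $\Phi$ is homogeneous of degree two and $\arctan(x_3/\rho)$ is a polar angle, so the Hessian of $\Phi$ is bounded on $\{\rho>0\}$. Furthermore $|\partial_\rho\Phi|\le C\rho$ and $|\rho'|+|\rho''|\le C/\rho$. Thus $\nabla V$ is Lipschitz and $|\partial_\sigma(V-U)|\le C\eps$. Since $V\ge c\eps|\sigma|$, (H1)--(H3) hold. We also note that
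\begin{equation}\label{eq:Phi}
\partial_3\Phi=\frac{\rho^3}{\rho^2+x_3^2},\qquad\text{so}\qquad\max\big\{0,\rho-\tfrac12|x_3|\big\}\le\partial_3\Phi\le\rho .
\end{equation}

\emph{Step 2}: We show that $\sigma_t$ grows linearly. Assume $|e|<1$. The process $z_t-\E z_t$ starts at $0$ and solves an Ornstein--Uhlenbeck equation with the bounded forcing $\E\nabla_zU-\nabla_zU$. Hence $\E|z_t-Re^{it}|\le C$.

For all $z,\sigma,t$ we have
\[
|\partial_\sigma U(z,\sigma)-b'(\sigma-t)|\le C|z-Re^{it}|/R ,
\]
as one sees by distinguishing whether or not $|z-Re^{it}|\le R/2$. Therefore
\[
\dd\sigma_t=\big(-b'(\sigma_t-t)+\delta_t\big)\dd t+\sqrt2\,\dd(B_t)_4,\qquad\E|\delta_t|\le C(R^{-1}+\eps).
\]
By It\^o's formula and~\eqref{eq:b}, the drift of $\sigma_t+\frac45\sin(\sigma_t-t)$ is
\[
1-h-hb'+h'+h\delta_t=\tfrac25+h\delta_t ,
\]
with all functions evaluated at $\sigma_t-t$. For large $R$ and small $\eps$ we thus get $\E\sigma_t\ge t/5-1$.

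The drift of $\sigma_t$ is bounded, so $\E\sigma_t^2\le C(1+t^2)$. H\"older's inequality gives $\E|\sigma_t|\le(\E|\sigma_t|^{1/2})^{2/3}(\E\sigma_t^2)^{1/3}$. Since $\rho\ge\max\{1,|\sigma|^{1/2}\}$, it follows that
\[
c\sqrt{1+t}\le\E\rho(\sigma_t)\le C\sqrt{1+t}.
\]

\emph{Step 3}: We bound the input from below. The process $(X_t)_3-y_3(t)$ solves an Ornstein--Uhlenbeck equation with forcing $\eps(\E\partial_3\Phi-\partial_3\Phi)$. By~\eqref{eq:Phi} and $|y_3|<1$, we have $\E|(X_t)_3|\le C+C\eps\sqrt{1+t}$. Using~\eqref{eq:Phi} again,
\[
g_3(t)=y_3(t)+\eps\,\E\partial_3\Phi\ge\eps(c-C\eps)\sqrt{1+t}-C .
\]
Fix $\eps$ so small that also $C\eps<c$. The claim follows by integrating $u_3=\dot y_3+g_3$ over $[t,t+1]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under (H1)--(H3), funnel control of Langevin dynamics is feasible for every choice of the design parameters, both for the mean value and for nonlinear reaction coordinates. What depends on the finer structure of the potential is the size of the input over long times. For linear outputs and Lipschitz forces we found its worst-case growth rate, and a necessary and sufficient condition for exponential decay of the energy to a bounded level.

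Two questions remain. Proposition~\ref{prop:screw} uses an unobserved coordinate, and we do not know whether an unbounded input can be unavoidable when the output is the full mean value. For nonlinear reaction coordinates, we have proved a uniform input bound only when the reference and the funnel boundary have finite variation.

\end{document}
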